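# Maximum versus Average Redundancy: $\Theta(n\log n)$ Optimal Binary Prefix Codes in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies binary prefix codes for a known source of $n$ symbols that minimize $\alpha$ times the maximum pointwise redundancy plus $1-\alpha$ times the average redundancy. With real-valued lengths, one solution serves every $\alpha\in[0,1]$. With integer lengths, the number of codes needed to serve every $\alpha$ is shown to be $\Theta(n\log n)$ in the worst case. The worst-case number of Pareto-optimal pairs of redundancies is $\Theta(n^2)$. The main tool is a merging rule, which expresses the least average length under any feasible bound on pointwise redundancy as the Huffman length plus at most $2n-4$ staircase functions of the bound. The rule yields all critical values of $\alpha$ in $O(n\log^2 n)$ operations on real numbers, and then an optimal code for any given $\alpha$ in $O(n)$ operations.

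## I. Introduction

A prefix code for a known source is commonly judged by one of two redundancies. The average redundancy is minimized by Huffman's algorithm [1]. The maximum pointwise redundancy is minimized by the generalized Shannon code [2], or by a minimax tree [3]–[5].

Charalambous, Charalambous and Rezaei [6], [7] proposed to weigh a maximum against an average by a parameter $\alpha\in[0,1]$. For maximum and average *length*, with real-valued lengths, they describe the solution by a merging rule with at most $n-1$ critical values of $\alpha$. In [6] they also pose the problem for maximum and average *redundancy*, and they leave integer lengths for future work.

For real-valued lengths the two redundancies do not conflict. Both are nonnegative, and both vanish when each length equals the self-information of its symbol. Any dependence on $\alpha$ is therefore caused by integrality alone. This paper asks how many different codes are needed as $\alpha$ runs from 0 to 1.

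For binary codes the worst-case answer is $\Theta(n\log n)$. The redundancy pay-off thus differs from the length pay-off, which needs fewer than $n$ codes because the maximum length takes fewer than $n$ values. The proof reduces the problem to a minimization on a circle, and it also gives a near-linear algorithm for all $\alpha$ at once.

### A. Objectives and Related Problems

Throughout, codes are binary, $\log=\log_2$, and the source $\mathbf p$ has probabilities $0<p_1\le\dots\le p_n$ with $n\ge2$. Its entropy is $\mathbb H(\mathbf p)$. Write $x^+=\max\{x,0\}$ and $\langle x\rangle=x-\lfloor x\rfloor$.

A *code* is a vector $\mathbf l$ of nonnegative integers satisfying the Kraft inequality $\sum_i2^{-l_i}\le1$. Define
$$
L(\mathbf l)=\sum_i p_il_i,\qquad R_{\max}(\mathbf l)=\max_i\,(l_i+\log p_i).
$$
If the Kraft inequality is strict, a longest codeword can be shortened without increasing either quantity. It therefore suffices to consider the finitely many codes with Kraft equality. Their lengths lie in $\{1,\dots,n-1\}$.

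**Problem 1.** For every real $R$, determine
$$
C(R)=\min\{L(\mathbf l): R_{\max}(\mathbf l)\le R\},
$$
where $C(R)=\infty$ if no code meets the bound.

Let $R^*$ be the least feasible bound. For large $R$, the value $C(R)$ is the average length $C_H$ of a Huffman code.

**Problem 2.** For every $\alpha\in[0,1]$, find a code minimizing the redundancy pay-off of [6],
$$
\alpha R_{\max}(\mathbf l)+(1-\alpha)\big(L(\mathbf l)-\mathbb H(\mathbf p)\big). \tag{1}
$$
Determine the least number $K(\mathbf p)$ of codes that together contain a minimizer for every $\alpha$.

The minimum of (1) is concave and piecewise linear in $\alpha$, and $K(\mathbf p)$ is its number of linear pieces.

The cases $\alpha=0$ and $\alpha=1$ are solved in [1]–[5]. Baer [4] connects them by a different family of pay-offs, the exponential redundancies. For one value of $R$, Problem 1 can be solved in $O(n^2)$ operations by the package-merge method of Larmore and Hirschberg [8], which Baer [9] extended to general convex costs. Since $R_{\max}$ takes at most $n(n-1)$ values, this gives $K(\mathbf p)\le n(n-1)$ and an $O(n^4)$ algorithm for all $\alpha$. We know of no better published bounds.

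For a single limit on codeword length, Chi and Lian [10] recently obtained $O(n\log n)$ time. Their method uses convexity of the cost in the limit, whereas even the corner points of $C$ need not be in convex position (Section III-B). Package-merge lists are also used in [11] to follow changes of the source. Here the source is fixed and the criterion changes.

## II. Problem 1: Node Weights and Merging Rule

This section determines the form of the function $C$. The package-merge lists are first shown to lie between the node weights of two fixed trees. The merging rule then describes how the lists move within that range.

For real $R$, define sorted lists $A(R)$ and $B(R)$. Both are empty if $2^R<p_1$. Otherwise:

- $B(R)$ consists of the sums of entries 1 and 2, entries 3 and 4, and so on, of $A(R-1)$. An unpaired last entry is ignored.
- $A(R)$ is the sorted merge of $B(R)$ with those $p_i$ that are at most $2^R$.

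Induction on $R$ will mean passing from $R-1$ to $R$, starting from the empty lists. The first lemma is the argument of [8], adapted to the present constraint.

**Lemma 1.** *$C(R)$ is finite if and only if $B(R)$ has at least $n-1$ entries. In that case it is the sum of the first $n-1$ entries.*

*Proof.* A *coin* is a pair $(i,l)$ with $l\ge1$. It has width $2^{-l}$ and cost $p_i$, and it is *admissible for $R$* if $l+\log p_i\le R$. We claim that the cheapest set of admissible coins of integer total width $j$ costs the sum of the first $j$ entries of $B(R)$, and that no such set exists if $B(R)$ is shorter.

Suppose the set has $q$ coins with $l=1$. Their symbols satisfy $p_i\le2^{R-1}$. Decreasing $l$ by one in the other coins gives a set of width $2j-q$ that is admissible for $R-1$, and this correspondence is reversible. By induction, minimizing over $q$ selects the $2j$ smallest entries of $A(R-1)$. This proves the claim.

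A code with Kraft equality and $R_{\max}\le R$ gives the admissible set $\{(i,l):1\le l\le l_i\}$, of width $n-1$ and cost $L(\mathbf l)$.

Conversely, take an admissible set of width $n-1$, and let $l_i$ count its coins with symbol $i$. Then $n-1\le\sum_i(1-2^{-l_i})$, which is the Kraft inequality. In particular $l_i\ge1$, and the set contains a coin $(i,l)$ with $l\ge l_i$. Thus $R_{\max}(\mathbf l)\le R$, and the cost of the set is $L(\mathbf l)$. ∎

Huffman's algorithm repeatedly removes the two smallest weights and inserts their sum. List all node weights in order of removal, with the root last, as $h_1\le\dots\le h_{2n-1}$ (the sibling order of [12]). Break ties so that internal nodes are removed in order of creation. The $j$th internal node has weight
$$
\beta_j=h_{2j-1}+h_{2j}
$$
and occupies a position $\pi(j)>2j$, where $\pi$ is increasing. Also $\beta_{n-1}=1$.

The minimax algorithm [3], [4] is the same, except that it inserts twice the larger weight. Call its node weights $g_1\le\dots\le g_{2n-1}$. Its $j$th internal node has weight
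$$
\xi_j=2g_{2j}.
$$
Thus $h$ is the merge of $\mathbf p$ and $\beta$, and $g$ is the merge of $\mathbf p$ and $\xi$.

Let $b(R)$ be the list $B(R)$ followed by those $\xi_j$ that exceed $2^R$. Let $a(R)$ be $A(R)$ followed by those $g_m$ that exceed $2^R$.

**Lemma 2.** *The following hold.*

1. *The internal weights interlace:* $\beta_1\le\xi_1\le\beta_2\le\xi_2\le\dots\le\beta_{n-1}\le\xi_{n-1}$.

2. *The list $b(R)$ is sorted and has $n-1$ entries, $a(R)$ is the merge of $\mathbf p$ and $b(R)$, and*
$$
b_j(R)=\begin{cases}a_{2j-1}(R-1)+a_{2j}(R-1),&R\ge\log\xi_j,\\ \xi_j,&R<\log\xi_j.\end{cases} \tag{2}
$$

3. *One has $\beta_j\le b_j(R)\le\xi_j$. For $m<\pi(1)$ one has $a_m(R)=h_m$, and for $\pi(j)\le m<\pi(j+1)$,*
$$
a_m(R)-h_m=\min\{(b_j(R)-h_m)^+,\;h_{m+1}-h_m\}. \tag{3}
$$

*Proof.* 1) Use induction on $j$. The internal nodes among $g_1,\dots,g_{2j}$ have indices $i<j$. Replacing each such $\xi_i$ by $\beta_i\le\xi_i$ gives $2j$ entries of $h$ that are at most $g_{2j}$. Hence $\beta_j\le2h_{2j}\le\xi_j$.

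Now let $j\le n-2$. The internal nodes among $h_1,\dots,h_{2j+1}$ have indices $i\le j$. Drop $\beta_1$ if it occurs, and replace each other $\beta_i$ by $\xi_{i-1}\le\beta_i$. This gives at least $2j$ entries of $g$ that are at most $h_{2j+1}$. Hence $\xi_j\le2h_{2j+1}\le\beta_{j+1}$.

2) By induction on $R$, every entry of $A(R)$ is at most $2^R$, and
$$
|B(R)|=\#\{j:\xi_j\le2^R\},\qquad |A(R)|=\#\{m:g_m\le2^R\}.
$$
Indeed, $|B(R)|=\lfloor|A(R-1)|/2\rfloor$ counts the $j$ with $g_{2j}\le2^{R-1}$, and adding the leaves gives the second identity. The assertions now follow from the definitions.

3) The bounds hold when $b_j(R)=\xi_j$, by part 1. If they hold for all $j$ at $R-1$, then $h\le a(R-1)\le g$ entrywise, and (2) gives them at $R$.

In particular $b_j(R)\in[\beta_j,\beta_{j+1}]$ for $j\le n-2$. Raising entry $\pi(j)$ of $h$ to $b_j(R)$ therefore requires re-sorting only within positions $\pi(j),\dots,\pi(j+1)-1$. After re-sorting, position $m$ of this range holds the point of $[h_m,h_{m+1}]$ nearest to $b_j(R)$. This is (3). ∎

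Lemmas 1 and 2 recover the known value $R^*=\log\xi_{n-1}$.

The merging rule operates on *atoms*. An atom is a pair $(r,\varepsilon)$ of a real *stamp* $r$ and a *mass* $\varepsilon>0$. It stands for the function of $R$ that equals $\varepsilon$ for $R<r$ and zero otherwise. Each internal node $j$ receives a collection $M_j$ of atoms, and each position $m\le2n-2$ receives a collection $P_m$.

**Merging rule.** Start with all $P_m$ empty. For $j=1,\dots,n-1$, perform two steps.

- *Merge.* Add one to every stamp in $P_{2j-1}$ and $P_{2j}$. Discard the atoms whose stamp is now at most $\log\xi_j$, and unite the rest into $M_j$. If necessary, add one atom of stamp $\log\xi_j$ to bring the total mass up to $\xi_j-\beta_j$.
- *Split* (for $j<n-1$). Take the atoms of $M_j$ in order of decreasing stamp, and fill $P_{\pi(j)},\dots,P_{\pi(j+1)-1}$ in turn. The capacity of $P_m$ is mass $h_{m+1}-h_m$. An atom that overflows is cut into two atoms with the same stamp.

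**Theorem 1.** *Let $R_1>\dots>R_N$ be the stamps in $M_{n-1}$ that exceed $R^*$, and let $\varepsilon_s$ be the total mass at stamp $R_s$. Then $N\le2n-4$, and*
$$
C(R)=C_H+\sum_{s=1}^N\varepsilon_s\,\lceil R_s-R\rceil^+\qquad\text{for all }R\ge R^*. \tag{4}
$$
*The numbers $R_1,\dots,R_N,R^*$ have at most $n-1$ distinct fractional parts.*

*Proof.* We show, in order of construction, that the atoms of $M_j$ sum to the function $b_j(R)-\beta_j$, and that those of $P_m$ sum to $a_m(R)-h_m$. This holds for $m<\pi(1)$ by Lemma 2.

Since $2j<\pi(j)$, the collections $P_{2j-1}$ and $P_{2j}$ are complete when node $j$ is reached. Letting $R\to-\infty$ shows that their total mass is $g_{2j-1}+g_{2j}-\beta_j\le\xi_j-\beta_j$, so the Merge step is possible. For $R\ge\log\xi_j$, the discarded atoms and the new atom contribute nothing. For $R<\log\xi_j$, every atom of $M_j$ contributes its mass. Both cases agree with (2).

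The capacities in the Split step total $\beta_{j+1}-\beta_j\ge\xi_j-\beta_j$, so all atoms fit. The atoms with stamp above $R$ are placed first, and they have mass $b_j(R)-\beta_j$. The capacities preceding position $m$ total $h_m-\beta_j$. The share of this mass received by $P_m$ is therefore the right side of (3). This completes the induction.

Let $R\ge R^*$. Then $A(R)=a(R)$ consists of all $n$ probabilities and the $n-1$ entries of $b(R)$. By Lemma 1 its entries sum to $1+C(R)$, and its first $2n-2$ entries sum to $C(R+1)$. Its largest entry is $b_{n-1}(R)\ge1$. Hence
$$
C(R)-C(R+1)=b_{n-1}(R)-1=\sum_{s:\,R_s>R}\varepsilon_s. \tag{5}
$$
Summing (5) at $R,R+1,R+2,\dots$ gives (4).

Each collection is passed on only once. The nodes $j\le n-2$ add at most $n-2$ atoms. Each cut can be charged to a different leaf position beyond $\pi(1)$, so there are at most $n-2$ cuts. The atom added at the root has stamp $R^*$. Thus $N\le2n-4$. Finally, every stamp differs from some $\log\xi_j$ by an integer. ∎

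The next theorem is a partial converse. Up to a common scaling and a common shift, the leading terms of (4) can have any masses and any fractional parts.

**Theorem 2.** *Let $N\ge1$, $n\ge8N+9$, $\varepsilon_1,\dots,\varepsilon_N>0$ and $\Delta_1,\dots,\Delta_N\in(0,1]$. There are a source with $n$ symbols, a constant $\kappa>0$, and numbers $R_1,\dots,R_{N+1}$ with $R_s-R_{s+1}=\Delta_s$, such that*
$$
C(R)=C_H+\kappa\sum_{s=1}^N\varepsilon_s\lceil R_s-R\rceil^+\qquad\text{for all }R\ge R_{N+1}. \tag{6}
$$
*In particular, the first $N$ terms of (4) for this source have stamps $R_s$ and masses $\kappa\varepsilon_s$.*

*Proof.* We use unnormalized weights and first take $n=8N+9$. Set $\Delta_{N+1}=1$, $u_1=1$, and
$$
T_s=384\cdot2^{-\Delta_s}\in[192,384),\qquad u_{s+1}=2^{8-\Delta_s}u_s .
$$
Take one initial symbol of weight $3u_1$. For $s=1,\dots,N+1$, add a block of eight symbols with weights
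$$
u_s\cdot(2,\;3,\;17,\;18,\;26,\;44,\;T_s-113,\;T_s).
$$
The total weight up to the end of block $s$ is $2T_su_s=3u_{s+1}$.

*Codes of least average length.* Every such code arises from some run of Huffman's algorithm. Indeed, in an optimal tree the two lightest among the deepest leaves are two lightest leaves overall. They can be made siblings without changing any length, and merging them leaves an optimal tree.

When a run reaches block $s$, all earlier symbols form one subtree of weight $3u_s$. The symbol of weight $2u_s$ is merged either with this subtree or with the symbol of weight $3u_s$. The following merges are forced, and they produce the weights $u_s\cdot(8,25,43,69,113,T_s,2T_s)$.

With the first choice, the eight symbols have depths $8,7,\dots,1$ below the root of the block, and the earlier subtree has depth 8. The second choice lengthens the second symbol by one and shortens all earlier symbols by one. Call the second choice in block $s+1$ *switch $s$*. The codes of least average length are thus the codes $\mathbf l^S$, where $S\subseteq\{0,\dots,N\}$ is the set of switches used.

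*Their redundancies.* In block $s$, the products of weight and $2^{\text{depth in the block}}$, divided by $u_s$, are at most
$$
512,\quad768,\quad1088,\quad576,\quad416,\quad352,\quad1084,\quad768.
$$
The third value is exact. In block 1, the initial symbol gives at most 768. So the third symbol has strictly the largest pointwise redundancy in its block, for every $S$.

Let $R_s$ be the pointwise redundancy of this symbol under $\mathbf l^\emptyset$. Each block adds eight levels, so $R_s-R_{s+1}=8-\log(u_{s+1}/u_s)=\Delta_s$. With $k_s=|S\cap\{s,\dots,N\}|$,
$$
R_{\max}(\mathbf l^S)=\max_{1\le s\le N+1}(R_s-k_s). \tag{7}
$$

*Perturbation.* For $1\le s\le N$, move weight $\delta(\varepsilon_1+\dots+\varepsilon_s)$ from the first to the second symbol of block $s+1$. Block totals are unchanged, and switch $s$ now costs exactly the amount moved. After normalization,
$$
L(\mathbf l^S)=L(\mathbf l^\emptyset)+\kappa\sum_{s=1}^N\varepsilon_sk_s ,
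$$
where $\kappa$ is $\delta$ divided by the total weight. For small $\delta>0$, formula (7) still holds, and each of the finitely many other codes with Kraft equality has greater average length than every $\mathbf l^S$.

Let $R\ge R_{N+1}$. By (7), the code $\mathbf l^S$ meets the bound $R$ exactly when $k_s\ge\lceil R_s-R\rceil^+$ for all $s$. These lower bounds vanish at $s=N+1$, and they grow by 0 or 1 when $s$ decreases by one. One set $S$ therefore attains all of them, which proves (6). The last assertion follows from (5).

For larger $n$, repeatedly append a symbol whose weight equals the total so far. The new merges are forced. Each new symbol has pointwise redundancy $0<R_{N+1}=\log(1088/384)$, and the other pointwise redundancies are unchanged. The same argument applies. ∎

**Corollary 1.** *The largest number of Pareto-optimal pairs $(R_{\max},L)$, over sources with $n$ symbols, is $\Theta(n^2)$.*

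*Proof.* The upper bound $n(n-1)$ was noted in Section I-A. Apply Theorem 2 with $N=\lfloor(n-9)/8\rfloor$ and all $\Delta_s=1-1/(N+1)$. The $R_s$ have distinct fractional parts, and term $s$ of (6) jumps $N+1-s$ times above $R_{N+1}$. So $C$ has at least $N(N+1)/2$ jumps, each at a Pareto-optimal pair. ∎

## III. Problem 2: Optimal Code Lengths

For $\alpha<1$, put $\lambda=\alpha/(1-\alpha)$. Minimizing (1) is equivalent to attaining
$$
V(\lambda)=\min_{\mathbf l}\{\lambda R_{\max}(\mathbf l)+L(\mathbf l)\}=\min_{R\ge R^*}\{\lambda R+C(R)\}.
$$

In the notation of Theorem 1, divide $[0,\infty)$ into consecutive *epochs*, closed on the left, of lengths $\varepsilon_1,\dots,\varepsilon_N,\infty$. Let $\rho$ be the nonincreasing function with values $R_1,\dots,R_N,R^*$ on these epochs. The *phase* of an epoch is the fractional part of $\rho$ on it. Let $\Phi\subset[0,1)$ be the set of phases. Define the 1-periodic function
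$$
G_\lambda(\phi)=\int_0^\lambda\langle\phi-\rho(u)\rangle\,du .
$$
For $\lambda>0$, this function is right-continuous and has slope $\lambda$ in $\phi$. It jumps only at the phases of epochs that begin before $\lambda$. Hence all its minimizers in $[0,1)$ are such phases.

**Theorem 3.** *For every $\lambda\ge0$,*
$$
V(\lambda)=C_H+\int_0^\lambda\rho(u)\,du+\min_{\phi\in\Phi}G_\lambda(\phi). \tag{8}
$$
*If $\phi$ attains the minimum, then any solution of Problem 1 at*
$$
R=\rho(\lambda)+\langle\phi-\rho(\lambda)\rangle \tag{9}
$$
*minimizes (1). Conversely, if $\mathbf l$ minimizes (1), then $R_{\max}(\mathbf l)$ minimizes $G_\lambda$.*

*Proof.* Use (4) and the identity $R+\lceil x-R\rceil=x+\langle R-x\rangle$. For $R\ge R^*$,
$$
\begin{aligned}
\lambda R+C(R)-C_H&=\lambda R+\int_0^\infty\lceil\rho(u)-R\rceil^+du\\
&\ge\int_0^\lambda\big(R+\lceil\rho(u)-R\rceil\big)\,du
=\int_0^\lambda\rho(u)\,du+G_\lambda(R).
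\end{aligned}
$$
The number (9) is at least $R^*$, is congruent to $\phi$ modulo 1, and satisfies $\lceil\rho(\lambda)-R\rceil=0$. For this $R$, the ceiling is nonnegative when $u<\lambda$ and nonpositive when $u>\lambda$, so equality holds. All three assertions follow. ∎

It remains to count how often the minimizing phase changes.

**Theorem 4.** *Every source with $n$ symbols satisfies*
$$
K(\mathbf p)\le4n\lceil\log n\rceil+3n .
$$
*If $m$ is a power of two and $n\ge16m+9$, then some source with $n$ symbols satisfies*
$$
K(\mathbf p)\ge\tfrac12m\log m-2m .
$$
*Hence $\max_{\mathbf p}K(\mathbf p)=\Theta(n\log n)$.*

The upper bound uses a halving argument of the kind familiar from kinetic tournaments [13]. The lower bound uses the bit-reversal (van der Corput) sequence, which plays a similar role in Wilber's bound for search trees [14].

*Proof. Upper bound.* For a set $I$ of consecutive elements of $\Phi$, let $N_I$ be the number of epochs with phase in $I$. Define the *leader* of $I$ at $\lambda$ to be the $\phi\in I$ that minimizes $G_\lambda(\phi)$, with ties broken by the least right derivative $\langle\phi-\rho(\lambda)\rangle$. These derivatives are distinct, so the leader is unique.

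When the leader changes, the old and new leaders have equal $G_\lambda$, by continuity. So every change during an epoch of phase $\theta$, including a change at its left endpoint, decreases $\langle\phi-\theta\rangle$.

If $\theta\notin I$, this quantity is increasing on $I$, and the leader can only move left. If $\theta\in I$, a move to the right must go from $\{\phi<\theta\}$ to $\{\phi\ge\theta\}$. The leader cannot return to the first set during that epoch. Thus the leader of $I$ moves right at most $N_I$ times in all. If $I$ is divided into a left and a right half, its leader changes halves at most $2N_I+1$ times.

Halve $\Phi$ recursively. Each change of the leader of $\Phi$ is a change of halves in the smallest set of the recursion that contains both leaders. There are at most $2n$ epochs, and each is counted in at most $\lceil\log n\rceil$ divided sets. Fewer than $n$ sets are divided. So the leader of $\Phi$ changes at most $4n\lceil\log n\rceil+n$ times.

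By (8), $V$ is linear while the epoch and the leader stay fixed. Adding the number of epochs gives the bound.

*Lower bound.* Let $\Gamma=\{0,1/m,\dots,(m-1)/m\}$, $\eta=1/(4m)$, and $q_i=(1-i/m)^2$ for $0\le i<m$. Put $q_{-1}=q_{m-1}$. For an integer $t=\sum_it_i2^i$ with binary digits $t_i$, let $\theta_t=\sum_it_i2^{-i-1}$. Prescribe the first $2m$ epochs as follows:

- first, for $i=0,\dots,m-1$, an epoch of phase $i/m$ and length $1-\eta(q_i-q_{i-1})$;
- then, for $t=0,\dots,m-1$, an epoch of phase $\theta_t$ and length 1.

Apply Theorem 2 with $N=2m$. For $s<N$, choose $\Delta_s\in(0,1]$ congruent modulo 1 to the $s$th phase minus the next one, and put $\Delta_N=1$. This realizes the prescribed epochs up to a scaling of $\lambda$ and a rotation of the phases. Neither affects the count, so we ignore both. For $0<\lambda\le2m$, all minimizing phases lie in $\Gamma$.

The first $m$ epochs have total length $m$. From $(i-1)/m$ to $i/m$, the function $G_m$ therefore rises by 1 and then drops by $1-\eta(q_i-q_{i-1})$. Hence $G_m(\phi)=\eta(1-\phi)^2+\text{const}$ on $\Gamma$. For $1\le t<m$, $0\le\tau<1$ and $\phi\in\Gamma$,
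$$
G_{m+t+\tau}(\phi)=\text{const}+Q_t(\phi)+\eta(1-\phi)^2+\tau\langle\phi-\theta_t\rangle, \tag{10}
$$
where $Q_t(\phi)=\sum_{t'<t}\langle\phi-\theta_{t'}\rangle$.

On $\Gamma$, the values of $Q_t$ are multiples of $1/m$. For $\tau\le2\eta$, the last two terms of (10) total between 0 and $3\eta<1/m$. Every minimizer of (10) then belongs to the set $Z_t$ of minimizers of $Q_t$ on $\Gamma$.

Let $d=d(t)$ be the largest power of two dividing $t$. For $0\le e<d$ one has $\theta_{cd+e}=\theta_{cd}+\theta_e$, and $\theta_e$ runs through all multiples of $1/d$ in $[0,1)$. So $\{\theta_0,\dots,\theta_{t-1}\}$ is invariant under rotation by $1/d$, and so is $Z_t$. Since $\theta_t<1/d$, at least $d-1$ points of $Z_t$ lie in $(\theta_t,1)$.

For such a point $z$, take $\tau=2\eta(1-z)$. Then for $\phi\in\Gamma$,
$$
\eta(1-\phi)^2+\tau\langle\phi-\theta_t\rangle\;\ge\;\eta(1-\phi)^2+\tau(\phi-\theta_t)\;=\;\eta(\phi-z)^2+\text{const},
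$$
with equality at $\phi=z$. Thus $z$ is the unique minimizing phase at $\lambda=m+t+\tau$.

The one-sided derivatives of $V$ are values of $R_{\max}$ at optimal codes. By Theorem 3, they are congruent to $z$ at this $\lambda$. Consequently $V$ has at least $d(t)-2$ breakpoints in $(m+t,m+t+1)$.

For $0\le j<\log m$, exactly $m/2^{j+1}$ values of $t$ have $d(t)=2^j$. Hence $\sum_{t=1}^{m-1}d(t)=\frac12m\log m$, and the lower bound follows. ∎

**Remark 1.** The sources of Corollary 1 have $\Theta(n^2)$ Pareto-optimal pairs. By Theorem 4, a fraction $O((\log n)/n)$ of these pairs suffices for the pay-off (1). Both lower bounds use sources whose smallest probabilities are exponentially small in $n$.

### A. An Algorithm for Computing the Optimal Codes

Arithmetic, comparisons, logarithms and integer parts of real numbers are counted at unit cost.

**Algorithm 1.**

1. Sort $\mathbf p$, and construct $h$, $\pi$, $\beta$ and $\xi$.
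2. Apply the merging rule. For $\pi(j)\le m<\pi(j+1)$, record the largest stamp $\sigma_m$ placed in positions $m+1,\dots,\pi(j+1)-1$, or $-\infty$ if there is none.
3. Compute the leader of $\Phi$ for all $\lambda$ by recursive halving. Label each resulting interval with the bound (9), and join adjacent intervals with equal bounds.
4. To output a code for a bound $R$, trace back the coin selection of Lemma 1 using the numbers $\sigma_m$.

**Theorem 5.** *In this model, Steps 1–3 compute the representation (4) and all critical values of $\alpha$ in $O(n\log^2n)$ operations. Afterwards, an optimal code for any feasible $R$ in Problem 1, or any $\alpha\in[0,1]$ in Problem 2, is obtained in $O(n)$ operations.*

*Proof.* Step 1 takes $O(n\log n)$ operations.

*Step 2.* Store each collection in a balanced search tree ordered by stamp, with subtree masses and lazily applied stamp offsets. Shifting, concatenating, and splitting by stamp or cumulative mass each take $O(\log n)$ operations. Apart from the unions, the rule needs $O(n)$ such steps.

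To unite two collections, cut them into the maximal runs that alternate in the merged order, and concatenate the runs. With $k$ runs this costs $O(k\log n)$. We bound the total number of runs by the potential argument of Farach and Thorup [15]; see also [16].

Define the gap between stamps $r<r'$ as the number of points of $\bigcup_j(\log\xi_j+\mathbb Z)$ in $(r,r']$. Gaps are additive and are unchanged by integer shifts. By induction, the stamps of $M_j$ lie in $[\log\xi_j,\log\xi_j+j-1]$, so gaps within a collection lie between 1 and $n^2$. Let the potential be the sum of the logarithms of the gaps between neighbors, over all current collections. It starts at zero and is never negative.

Shifts, splits and discards do not raise the potential. A new atom raises it by at most $2\log n$. Atoms with equal stamps are fused when they meet during a union. Each fusion removes an atom, costs $O(\log n)$, and raises the potential by at most 1. There are $O(n)$ fusions, so it remains to treat unions with distinct stamps.

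A union with $k\ge2$ runs creates gaps $d_1,\dots,d_{k-1}$ between the runs. It destroys $k-2$ old gaps, the $i$th of which is at least $d_i+d_{i+1}\ge2\sqrt{d_id_{i+1}}$. The potential therefore changes by at most
$$
\tfrac12\log d_1+\tfrac12\log d_{k-1}-(k-2)\le2\log n-(k-2).
$$
Hence all unions together have $O(n\log n)$ runs, and Step 2 takes $O(n\log^2n)$ operations.

*Step 3.* For $J\subseteq\Phi$, let $\mu_J(\lambda)$ be the measure of the set of $u\in[0,\lambda)$ with $\langle\rho(u)\rangle\in J$. For a set $I$ of the recursion, define
$$
E_I(\lambda)=\min_{\phi\in I}\big\{\lambda\phi+\mu_{I\cap(\phi,1)}(\lambda)\big\}.
$$
For phases $\phi$ and $\theta$, one has $\langle\phi-\theta\rangle=\phi-\theta+\mathbf 1[\theta>\phi]$. The expression in braces therefore differs from $G_\lambda(\phi)$ by a term common to all $\phi\in I$, and it has the same leader. If $I$ has left half $I'$ and right half $I''$, then
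$$
E_I=\min\{E_{I'}+\mu_{I''},\;E_{I''}\}.
$$

The function $\mu_I$ has $O(N_I)$ linear pieces. Breakpoints of $E_I$ occur only at changes of its leader and at endpoints of epochs with phase in $I$. Since $|I|\le N_I$, the count in Theorem 4 shows that $E_I$ has $O(N_I\log n)$ pieces. A linear scan computes $E_I$ and its leaders from the two halves. Summing over the recursion gives $O(n\log^2n)$ operations.

*Step 4.* Start with $m=2n-2$ and $l=1$. We need the number $k$ of entries of $B(R-l)$ among $m$ smallest entries of $A(R-l)$, with ties broken arbitrarily. By Lemma 1, $A(R-l)$ has at least $m$ entries. The additional entries of $a(R-l)$ are strictly larger, so we may use $a(R-l)$ instead.

If $m<\pi(1)$, take $k=0$. Otherwise let $\pi(j)\le m<\pi(j+1)$, with $j$ read from a table. By Lemma 2, one may take $k=j-1$ if $b_j(R-l)>h_{m+1}$, and $k=j$ if not. By the Split step, the first case occurs exactly when $R-l<\sigma_m$.

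Give one coin to each of the $m-k$ least probable symbols, recording only the number $m-k$. Then replace $(m,l)$ by $(2k,l+1)$, and stop when $m=0$. Since $2k<m$, there are fewer than $n$ rounds, each of constant cost. A counting pass gives the codeword lengths.

For Problem 2, use the bound attached to $\lambda=\alpha/(1-\alpha)$, or $R^*$ if $\alpha=1$. ∎

By Theorem 4, any algorithm that lists all critical values needs $\Omega(n\log n)$ operations in the worst case. Algorithm 1 is within a logarithmic factor of this bound.

### B. Illustrative Example

Let $\mathbf p=\frac1{60}(1,6,6,8,15,24)$. Write an atom $(r,\varepsilon)$ as $x{:}e$, where $x=60\cdot2^r$ and $e=60\varepsilon$. The merging rule gives the following collections.

| $j$ | $60\beta_j$ | $60\xi_j$ | $M_j$ |
|---|---|---|---|
| 1 | 7 | 12 | 12:5 |
| 2 | 13 | 16 | 24:1, 16:2 |
| 3 | 21 | 30 | 48:1, 32:1, 30:7 |
| 4 | 36 | 48 | 96:1, 64:1, 60:1, 48:9 |
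| 5 | 60 | 96 | 192:1, 128:1, 120:1, 96:33 |

Thus, for $x=60\cdot2^R\ge96$,
$$
60\,C(R)=137+\Big\lceil\log\frac{192}x\Big\rceil^++\Big\lceil\log\frac{128}x\Big\rceil^++\Big\lceil\log\frac{120}x\Big\rceil^+ .
$$
There are four Pareto-optimal pairs.

| $\mathbf l$ | $60L$ | $60\cdot2^{R_{\max}}$ | Minimizes (1) for |
|---|---|---|---|
| (5,5,4,3,2,1) | 137 | 192 | $0\le\alpha\le\alpha_1$ |
| (4,4,4,4,2,1) | 138 | 128 | $\alpha_1\le\alpha\le\alpha_2$ |
| (4,4,3,3,3,1) | 139 | 120 | no $\alpha$ |
| (4,4,3,2,2,2) | 140 | 96 | $\alpha_2\le\alpha\le1$ |

The critical values are $\alpha_1=1/(1+60\log\frac32)\approx0.0277$ and $\alpha_2=1/(1+30\log\frac43)\approx0.0743$. Hence $K(\mathbf p)=3$.

## IV. Conclusion and Future Directions

For binary codes with integer lengths, the trade-off between maximum and average redundancy is described by $O(n)$ staircase functions. In the worst case it has $\Theta(n^2)$ Pareto-optimal pairs, and the convex combination of [6] requires $\Theta(n\log n)$ codes. All critical parameter values can be found in $O(n\log^2n)$ operations on real numbers.

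It remains open whether $O(n\log n)$ operations suffice, and whether $K(\mathbf p)$ can be superlinear when all probabilities are at least $n^{-c}$ for a fixed $c$. Larger code alphabets are not treated here.

## References

[1] D. A. Huffman, "A method for the construction of minimum-redundancy codes," *Proc. IRE*, vol. 40, pp. 1098–1101, 1952.

[2] M. Drmota and W. Szpankowski, "Precise minimax redundancy and regret," *IEEE Trans. Inf. Theory*, vol. 50, pp. 2686–2707, 2004.

[3] M. C. Golumbic, "Combinatorial merging," *IEEE Trans. Comput.*, vol. C-25, pp. 1164–1167, 1976.

[4] M. B. Baer, "A general framework for codes involving redundancy minimization," *IEEE Trans. Inf. Theory*, vol. 52, pp. 344–349, 2006.

[5] P. Gawrychowski and T. Gagie, "Minimax trees in linear time with applications," in *Combinatorial Algorithms*, Springer, 2009, pp. 278–288.

[6] C. D. Charalambous, T. Charalambous, and F. Rezaei, "Lossless coding with generalized criteria," arXiv:1102.2207, 2011.

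[7] T. Charalambous, C. D. Charalambous, and F. Rezaei, "Optimal merging algorithms for lossless codes with generalized criteria," arXiv:1112.1715, 2011.

[8] L. L. Larmore and D. S. Hirschberg, "A fast algorithm for optimal length-limited Huffman codes," *J. ACM*, vol. 37, pp. 464–473, 1990.

[9] M. B. Baer, "Source coding for quasiarithmetic penalties," *IEEE Trans. Inf. Theory*, vol. 52, pp. 4380–4393, 2006.

[10] S. Chi and J. Lian, "A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs," arXiv:2611.37194, 2026.

[11] M. Seddighin and S. Seddighin, "Fully dynamic Huffman coding in truly sublinear time," arXiv:2612.34503, 2026.

[12] R. G. Gallager, "Variations on a theme by Huffman," *IEEE Trans. Inf. Theory*, vol. 24, pp. 668–674, 1978.

[13] J. Basch, L. J. Guibas, and J. Hershberger, "Data structures for mobile data," *J. Algorithms*, vol. 31, pp. 1–28, 1999.

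[14] R. Wilber, "Lower bounds for accessing binary search trees with rotations," *SIAM J. Comput.*, vol. 18, pp. 56–67, 1989.

[15] M. Farach and M. Thorup, "String matching in Lempel–Ziv compressed strings," *Algorithmica*, vol. 20, pp. 388–404, 1998.

[16] J. Iacono and Ö. Özkan, "Mergeable dictionaries," in *Proc. ICALP*, 2010, pp. 164–175.
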